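# Learning with Noisy Labels: The Exact Guarantee of Efficient Statistical Query Algorithms under Lipschitz Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that some linear predictor has small surrogate risk on clean data, and that we see only noisy labels. How small a clean risk can be guaranteed efficiently? We answer this question exactly in the statistical query (SQ) model, for every fixed finite noise channel, Lipschitz surrogate and bounded cost, over arbitrary distributions on the unit ball of $\mathbb R^d$. The answer is a function $\Psi$, defined by a variational problem that does not involve $d$. Fix $\varepsilon>0$ and any $\delta$ above the infimum of the surrogate. If a predictor of polynomial norm has surrogate risk at most $\delta$, then risk $\Psi(\delta)+\varepsilon$ is attainable in polynomial time. Guaranteeing less than $\Psi(\delta)-\varepsilon$ requires $d^{\Omega(\log\log d)}$ queries or inverse tolerance.

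For the multiclass hinge and logistic losses, it follows that efficient SQ learners can drive the error to zero with $\delta$ if and only if the noise matrix admits unbiased estimators of all losses. Every other matrix on three or more classes leaves an error floor of at least $2/3$. For the hinge loss with $k$ classes, any fixed positive rate of instance-dependent noise leaves a floor of at least $1-1/(k-1)$. Our hard instances have arbitrarily small surrogate risk, but need not be exactly separable.

## 1 Introduction

Learning algorithms usually minimize a surrogate loss, and their guarantees have a common form: if some linear predictor has small surrogate risk, then the output has small error. Natarajan et al. [2013] showed that such guarantees survive class-conditional label noise in binary classification. Their first method replaces the loss by an unbiased estimate computed from the noisy label. It applies to every convex Lipschitz loss and makes no assumption on the distribution. It extends to any noise matrix with linearly independent rows.

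Linear independence is much more than statistics requires. Place four classes on a cycle. Let an annotator keep the label with probability $1/2$ and move it to each neighbour with probability $1/4$. This matrix is singular, so loss correction is unavailable. Yet the true label is always the likeliest report, and polynomially many examples suffice to learn. Could a different efficient method succeed here? What about noise that depends on the example, a direction raised by Natarajan et al. [2013]?

We settle these questions for SQ algorithms and guarantees based on surrogate risk. The label sets, the noise model and the losses are fixed, and the dimension grows. Our main results are the following.

1. For every channel, Lipschitz surrogate and bounded cost, we find the best clean risk that an efficient SQ algorithm can guarantee from a bound on the surrogate risk (Theorem 2). One algorithm is optimal in all cases. The lower bound allows arbitrary hypotheses and unlimited computation between queries.
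2. For convex margin surrogates, we compute the error floor of every noise matrix. With $k$ classes, of which $s$ have no unbiased indicator, it is $1-1/\min\{k,s+1\}$ (Theorem 12). For the cycle above it is $3/4$, the error of a random guess.
3. For the hinge loss and $k\ge3$ classes, instance-dependent noise of any fixed positive rate gives a floor of at least $1-1/(k-1)$ (Theorem 13).
4. The lower bound rests on a result about bounded independence. There is a polynomial of degree $q$ whose mean absolute value is inflated by a factor $e^{\Omega(\sqrt q)}$ under some $\Omega(q\log q)$-wise uniform distribution (Theorem 9).

### 1.1 Related Work

Random classification noise goes back to Angluin and Laird [1988], and the SQ model to Kearns [1998]. Patrini et al. [2017] and van Rooyen and Williamson [2018] extended unbiased estimators to general invertible channels. The positive half of our dichotomy is due to this line of work. For such channels and convex losses, $\Psi$ reduces to the comparison of conditional Bayes risks familiar from calibration theory [Bartlett et al., 2006].

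The closest lower bound is that of Diakonikolas et al. [2025]. They prove superpolynomial SQ hardness of multiclass linear classification for certain noise matrices. Their construction requires one row to be a convex combination of the others, so it does not cover the cycle above. It builds on lower bounds for binary Massart noise [Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022], the latter matching the algorithm of Diakonikolas et al. [2019].

Those instances are exactly separable, and in that respect the results are stronger than ours. They use a polynomial that oscillates on a central interval and is enormous outside it, and they give the whole outside region to one class. For a general channel this reveals the polynomial. Labelling the region at random instead would incur an enormous surrogate risk. Theorem 9 removes this obstacle.

Ben-David et al. [2012] and Daniely et al. [2014] prove limitations of convex and kernel methods in particular. Efficient robust multiclass learners are known under distributional assumptions [Diakonikolas et al., 2026].

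Our algorithm uses multicalibration [Hébert-Johnson et al., 2018] followed by post-processing, as omnipredictors do [Gopalan et al., 2022]. Gopalan et al. [2026] study a related convex duality between losses and label channels that fool a given class of tests. The overall form of Theorem 2, in which each finite obstruction to one algorithm becomes a lower bound for all, is inspired by Raghavendra [2008].

Section 2 states the main theorem. Sections 3 and 4 develop its two halves, and Section 5 gives the consequences. All proofs are in Appendix A.

## 2 Problem Setup and Background

A *problem* consists of the following fixed objects:

- finite sets $\mathcal Y$ of true labels, $\mathcal Z$ of observed labels and $\mathcal A$ of predictions;
- a row-stochastic matrix $T\in\mathbb R^{\mathcal Y\times\mathcal Z}$, with rows $T_y$;
- a function $\mathrm{cost}:\mathcal A\times\mathcal Y\to[0,1]$, extended linearly to the set $\Delta(\mathcal A)$ of randomized predictions;
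- a surrogate $\ell:\mathbb R^m\times\mathcal Y\to[0,\infty)$ that is $L$-Lipschitz in its first argument, with $L>0$. It need not be convex.

Let $(X,Y)\sim D$, with $X$ in the unit ball of $\mathbb R^d$. Given $(X,Y)$, the noisy label $\tilde Y$ has law $T_Y$. For a randomized predictor $f$ and $B\ge1$, put

$$R_D(f)=\mathbb E\,\mathrm{cost}(f(X),Y),\qquad R^*_{\ell,D}(B)=\min_{W\in\mathbb R^{m\times d},\ \|W\|_F\le B}\mathbb E\,\ell(WX,Y).$$

Unmarked norms are Euclidean, $\|\cdot\|_1$ is entrywise, and $e_z$ is a standard basis vector.

An SQ algorithm knows the problem. It adaptively submits functions $\phi$ with values in $[-1,1]$, and an oracle returns $\mathbb E\,\phi(X,\tilde Y)$ to within a given tolerance. Polynomially many queries of inverse polynomial tolerance can be simulated from polynomially many noisy examples. Running time counts arithmetic operations and evaluations of $\ell$. The degrees of polynomial bounds may depend on the problem.

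**Definition 1.** A *configuration* is a finitely supported random pair $(V,Y)\in\mathbb R^m\times\mathcal Y$. Its covariance and its best constant risk are

$$\Gamma=\mathbb E[(V-\mathbb EV)\otimes T_Y]\in\mathbb R^{m\times\mathcal Z},\qquad H(Y)=\min_{a\in\mathcal A}\mathbb E\,\mathrm{cost}(a,Y).$$

It is *blind* if $\Gamma=0$, or equivalently if $\mathbb E[V\mid\tilde Y]=\mathbb EV$. For $\delta>\delta_0:=\inf_{v,y}\ell(v,y)$, define

$$\Psi(\delta)=\sup\Big\{\sum_iw_iH(Y_i)\ :\ \sum_iw_i\,\mathbb E\,\ell(V_i,Y_i)\le\delta\Big\}.$$

The supremum is over finite lists of blind configurations $(V_i,Y_i)$ and probability vectors $w$.

Think of $V$ as the score vector of a good predictor. In a blind configuration the score may determine the true label, but it is uncorrelated with the observed one. Point masses are blind, so $\Psi$ is well defined. It is nondecreasing and concave, hence continuous, on $(\delta_0,\infty)$. For convex $\ell$ we may replace $V$ by $\mathbb E[V\mid Y]$, so one atom per label suffices.

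**Theorem 2 (Main result).** *Fix a problem, $\delta>\delta_0$ and $\varepsilon>0$.*

*(a) There is an SQ algorithm, with running time and inverse tolerance polynomial in $d$ and $B$, whose output satisfies $R_D(f)\le\Psi(\delta)+\varepsilon$ whenever $R^*_{\ell,D}(B)\le\delta$.*

*(b) There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $d$. Take any randomized SQ algorithm that makes at most $d^{c_0\log\log d}$ queries, each of tolerance at least $d^{-c_0\log\log d}$. There are a distribution $D$ with $R^*_{\ell,D}(d)\le\delta$ and a valid oracle for which its output satisfies $R_D(f)\ge\Psi(\delta)-\varepsilon$ with probability at least $1-\varepsilon$.*

Blindness constrains only first moments. The theorem says that higher moments, polynomial kernels and all other efficient SQ methods add nothing to the worst-case guarantee.

## 3 Method of Calibrated Corrections

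For $\beta\ge0$, let

$$\alpha(\beta)=\sup_{(V,Y)\text{ blind}}\big[H(Y)-\beta\,\mathbb E\,\ell(V,Y)\big].$$

The first lemma says that a small covariance can be removed at a small price.

**Lemma 3.** *There is a constant $C_T$, depending only on $T$ and $m$, with the following property. For every configuration $(V,Y)$ and every $\varepsilon>0$, some blind configuration $(V',Y')$ satisfies*

$$H(Y')\ge H(Y)-\varepsilon,\qquad \mathbb E\,\ell(V',Y')\le\mathbb E\,\ell(V,Y)+LC_T\|\Gamma\|_1+\varepsilon.$$

Put $K=\beta LC_T$. This constant plays the part of the noise-inflated Lipschitz constant of Natarajan et al. [2013]. Duality now gives a pointwise inequality, which takes the place of the unbiasedness identity.

**Lemma 4.** *Let $\mathcal V$ be a finite subset of the ball of radius $B$ in $\mathbb R^m$, and let $h\in[0,1]^{\mathcal Z}$. There are $a_h\in\Delta(\mathcal A)$, $M_h\in[-K,K]^{m\times\mathcal Z}$ and $b_h\in[-K\sqrt mB,K\sqrt mB]^{\mathcal Z}$ such that, with $\alpha=\alpha(\beta)$,*

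$$\mathrm{cost}(a_h,y)\le\alpha+\beta\,\ell(v,y)+\langle b_h+M_h^\top v,\ T_y-h\rangle\quad\text{for all }v\in\mathcal V,\ y\in\mathcal Y.\tag{1}$$

We will let $h$ be a forecast of the noisy label, chosen so that the last term of (1) averages out. The next lemma is a standard form of multicalibration. We include a proof for completeness.

**Lemma 5.** *For $\theta\in(0,1)$, an SQ algorithm with time and inverse tolerance $\mathrm{poly}(d,1/\theta)$ finds an efficiently computable map $p$ into a grid $\mathcal G\subset[0,1]^{\mathcal Z}$ of size $\mathrm{poly}(1/\theta)$ such that*

$$\sum_{h\in\mathcal G}\big\|\mathbb E\big[1_{\{p(X)=h\}}X_j(e_{\tilde Y}-h)\big]\big\|_1\le\theta\qquad(j=0,\dots,d).$$

*Here $X_1,\dots,X_d$ are the coordinates of $X$, and $X_0=1$.*

> **Algorithm 1** Learning with calibrated corrections
>
> 1. Compute $p$ by Lemma 5.
> 2. Let $\mathcal V$ be a $\theta$-net of the ball of radius $B$ in $\mathbb R^m$.
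> 3. For each $h\in\mathcal G$, minimize $\alpha$ subject to (1) and the bounds in Lemma 4. This is a linear program in $(\alpha,a_h,M_h,b_h)$.
> 4. Output $f(x)=a_{p(x)}$.

**Theorem 6.** *Fix a problem and $\beta\ge0$. With $\theta$ a sufficiently small constant multiple of $\varepsilon/(B\sqrt d)$, Algorithm 1 has time and inverse tolerance $\mathrm{poly}(d,B,1/\varepsilon)$. For every $D$, its output satisfies*

$$R_D(f)\le\alpha(\beta)+\beta R^*_{\ell,D}(B)+\varepsilon.$$

## 4 A Matching Lower Bound

We must turn a blind configuration into a distribution on which all efficient queries are uninformative. Let $U$ denote the uniform distribution on a Boolean cube $\{\pm1\}^N$. Write $\mu\equiv_t\mu'$ if two measures agree on all polynomials of degree at most $t$. A distribution $\mu$ is *$t$-wise uniform* if $\mu\equiv_tU$.

The score will be a polynomial of degree $q+1$ in hidden bits, and the bits will be $t$-wise uniform given the noisy label. The resulting lower bound is $d^{\Omega(t/q)}$, so we need $t/q\to\infty$. Since the surrogate may be unbounded, we must also control the score in mean absolute value.

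### 4.1 Bounded independence does not control absolute values

The kink of the absolute value at zero is present at every scale. We first detect it at a single scale, by weights that annihilate low-degree polynomials. Such weights are a standard device in approximate degree lower bounds; see Špalek [2008].

**Lemma 7.** *There are absolute constants $c,C>0$ such that for every integer $k\ge1$ there is a function $w$ on $\mathcal N_k=\{1,2,3\}\cup\{4,8,\dots,4k\}$ with the following properties:*

1. *$\sum_xw(x)Q(x)=0$ for every even polynomial $Q$ of degree at most $k$;*
2. *$\sum_xw(x)x\ge c$;*
3. *$|w(x)|\le Cx^{-4}e^{-x^2/(32k)}$.*

Many scales fit under one binomial distribution.

**Lemma 8.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $r\ge1$ and $n=144\cdot9^r$. Let $g$ be half the sum of $2n$ uniform signs, and let $\nu$ have density $|g|/\mathbb E_U|g|$ with respect to $U$. There are functions $\omega_1,\dots,\omega_r$ of $g$ such that $\sum_i|\omega_i|\le1$, each $\omega_i$ is orthogonal under $U$ to all polynomials of degree at most $9^i$, and*

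$$\mathbb E_\nu\,\omega_i\ge c_19^{-i},\qquad\mathbb E_\nu|\omega_i|\le C_19^{-i}.$$

Consider now a product of $q$ independent copies of $g$. Under the tilt by its absolute value, scale $i$ affects about $q9^{-i}$ factors. Detecting the effect in one factor takes degree $9^i$. So every scale demands total degree about $q$, and there are about $\log q$ scales. The next theorem shows that these demands add. Its proof multiplies dual witnesses, as in direct sum theorems for approximate degree [Sherstov, 2012].

**Theorem 9.** *There is an absolute constant $c_2>0$ such that for all large $q$, with $t=\lfloor c_2q\log q\rfloor$, there are a polynomial $G$ of degree $q$ on a Boolean cube and a $t$-wise uniform distribution $A$ satisfying*

$$\mathbb E_A|G|\ge e^{c_2\sqrt q}\,\mathbb E_U|G|.$$

*Moreover, $G$ is integer valued, $\mathbb E_U|G|\ge1$, and $G$ has at most $q^q$ monomials, with coefficients in $[0,1]$.*

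### 4.2 Planting a blind configuration

Theorem 9 provides a switch. Passing from $U$ to $A$ makes $G$ large, and no polynomial of degree $t$ notices. We use the switch to magnify a tiny perturbation of other bits. By Taylor's theorem, low-degree polynomials respond almost linearly to that perturbation, and we cancel the remainder exactly.

**Theorem 10.** *Fix a finite set $\mathcal V\subset\mathbb R^m$ and $\varepsilon>0$. For all large $q$, with $t$ as in Theorem 9, there are a polynomial map $P:\{\pm1\}^N\to\mathbb R^m$ of degree at most $q+1$ and distributions $(\mu_v)_{v\in\mathcal V}$ on $\{\pm1\}^N$ such that:*

1. *$\mathbb E_{\mu_v}\|P-v\|\le\varepsilon$ for every $v\in\mathcal V$;*
2. *for every random $V\in\mathcal V$ with $\mathbb EV=0$, the mixture $\mathbb E\mu_V$ is $t$-wise uniform;*
3. *$P$ has at most $q^{3q}$ monomials, with coefficient vectors of norm at most 1.*

Finally, we hide the bits by the encoding used for planted constraint satisfaction problems [Feldman et al., 2018]. Fix a secret $\sigma\in\{\pm1\}^{N\times q}$. To encode $\xi\in\{\pm1\}^N$, draw $u$ uniformly from $[q]^N$ and output $(u,b)$, where $b_j=\xi_j\sigma_{j,u_j}$.

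**Lemma 11.** *Let $\xi$ be $t$-wise uniform, with $t\ge0$, and let $\phi(u,b)\in[-1,1]$. Let $\Delta(\sigma)$ be the mean of $\phi$ on the encoding of $\xi$, minus its mean on a uniform pair $(u,b)$. For uniform $\sigma$, we have $\mathbb E_\sigma\Delta(\sigma)^2\le q^{-(t+1)}$.*

## 5 Consequences for Classification

In this section there are $k\ge2$ classes, the cost is the 0-1 loss, and $m=k$. The margin of $(v,y)$ is $v_y-\max_{j\ne y}v_j$. Call $\ell$ a *margin surrogate* if it is convex and Lipschitz, is at least 1 when the margin is nonpositive, and tends to 0 as the margin tends to infinity. Then $\delta_0=0$. Examples are the multiclass hinge loss $(1-v_y+\max_{j\ne y}v_j)_+$ and the logistic loss in base 2.

### 5.1 Class-conditional noise

Call class $y$ *correctable* if some function of $\tilde Y$ has conditional mean $1_{\{Y=y\}}$ given $Y$. All classes are correctable exactly when the rows of $T$ are linearly independent. This is also exactly when every loss has an unbiased estimator. For two classes with flip rates $\rho_{+1},\rho_{-1}$, it is the condition $\rho_{+1}+\rho_{-1}\ne1$.

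**Theorem 12.** *Let $\ell$ be a margin surrogate. Suppose that exactly $s$ classes are not correctable, and put $s^*=\min\{k,s+1\}$. For every $\delta>0$,*

$$1-\frac1{s^*}\ \le\ \Psi(\delta)\ \le\ 1-\frac1{s^*}+\frac{\delta}{s^*}.$$

*In particular, $\Psi(\delta)\to0$ as $\delta\to0$ if and only if the rows of $T$ are linearly independent. If they are dependent and $k\ge3$, then $\Psi(\delta)\ge2/3$ for all $\delta>0$.*

So the method of unbiased estimators already handles every fixed matrix for which an efficient SQ learner can turn vanishing surrogate risk into vanishing error.

### 5.2 Noise that depends on the example

Now suppose only that $P(\tilde Y\ne Y\mid X,Y)\le\eta$. The noise is otherwise unknown and arbitrary. This model is a problem in the sense of Section 2. Take the true label to be a pair $(y,j)\in[k]^2$, with row

$$T_{(y,j)}=(1-\eta)e_y+\eta e_j,$$

and let the cost and the surrogate depend only on $y$. The conditional law of $j$ given $(X,y)$ then ranges over exactly the permitted noise distributions.

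**Theorem 13.** *For the multiclass hinge loss and instance-dependent noise of any fixed rate $\eta\in(0,1/2)$, we have $\Psi(\delta)\ge1-1/(k-1)$ for every $\delta>0$.*

With three classes, a noise rate of $0.001$ and a hinge risk of $0.001$, no efficient SQ learner can therefore guarantee error $0.49$.

These floors are computational in origin, as the next observation shows.

**Proposition 14.** *Let $\ell$ be a margin surrogate and suppose $R^*_{\ell,D}(B)\le\delta$. Assume either class-conditional noise with distinct rows, or instance-dependent noise of rate $\eta<1/2$. With unlimited computation, $\mathrm{poly}(d,1/\varepsilon)$ noisy examples give clean error at most $C\delta+\varepsilon$ with probability $0.99$. The constant $C$ depends only on $T$ or $\eta$.*

## 6 Conclusions and Future Work

For fixed finite noise models and Lipschitz surrogates, blind configurations are the only obstruction to efficient SQ learning from a surrogate risk bound, and each of them is a real obstruction.

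Several questions remain. We do not know whether every singular matrix is hard on exactly separable data. Our proof does not cover surrogates of quadratic growth, since $2q$-wise uniformity fixes the second moment of a polynomial of degree $q$. The bound $d^{\Omega(\log\log d)}$ may not be tight, and we have no cryptographic version covering algorithms outside the SQ model. Finally, the exponent in the running time of Algorithm 1 grows with the number of labels and scores.

## References

- D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 1988.
- P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.
- S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.
- A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014.
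- I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.
- I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.
- I. Diakonikolas and D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*, 2022.
- I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.
- V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.*, 2018.
- P. Gopalan, A. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. *ITCS*, 2022.
- P. Gopalan, M. Prabhakaran, and P. Tankala. Universal hardness from masking channels. arXiv:2611.05296, 2026.
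- Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*, 2022.
- N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. *NIPS*, 2013.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- G. Patrini, A. Rozza, A. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.
- P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- A. Sherstov. Strong direct product theorems for quantum communication and query complexity. *SIAM J. Comput.*, 2012.
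- R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
- B. van Rooyen and R. Williamson. A theory of learning with corrupted labels. *JMLR*, 2018.

## A Proofs

We use three classical facts about a polynomial $Q$ of degree at most $t$.

- *Symmetrization (Minsky and Papert).* Split the variables of a Boolean cube into blocks. The uniform average of $Q$ given the block sums is a polynomial of degree at most $t$ in those sums.
- *Hypercontractivity.* On the uniform cube, $(\mathbb EQ^2)^{1/2}\le3^t\,\mathbb E|Q|$ [O'Donnell, 2014, Chapter 9].
- *Markov's inequality for derivatives.* For univariate $Q$, $\max_{[-R,R]}|Q'|\le(t^2/R)\max_{[-R,R]}|Q|$.

Theorem 2 is proved after Lemma 11.

**Proof of Lemma 3.** Consider the linear map $(u_y)_y\mapsto\sum_yu_y\otimes T_y$ on families of vectors in $\mathbb R^m$ with $\sum_yu_y=0$. Its image contains $\Gamma$: take $u_y=\mathbb E[(V-\mathbb EV)1_{\{Y=y\}}]$. A fixed linear right inverse on the image gives a family with

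$$\sum_yu_y=0,\qquad\sum_yu_y\otimes T_y=\Gamma,\qquad\sum_y\|u_y\|\le C_T\|\Gamma\|_1.$$

Let $\zeta>0$ be small and put $\zeta'=1-|\mathcal Y|\zeta$. Let $(V',Y')$ equal $(V,Y)$ with probability $\zeta'$. For each $y$, let it equal $(\mathbb EV-\zeta'u_y/\zeta,\ y)$ with probability $\zeta$.

Then $\mathbb EV'=\mathbb EV$, and the new covariance is $\zeta'\Gamma-\zeta'\Gamma=0$. By the Lipschitz property,

$$\mathbb E\,\ell(V',Y')\le\mathbb E\,\ell(V,Y)+\zeta\sum_y\ell(\mathbb EV,y)+L\sum_y\|u_y\|.$$

Also $H(Y')\ge H(Y)-|\mathcal Y|\zeta$. Take $\zeta$ small enough. □

**Proof of Lemma 4.** By Lemma 3, every configuration satisfies

$$H(Y)\le\alpha(\beta)+\beta\,\mathbb E\,\ell(V,Y)+K\|\Gamma\|_1.$$

Suppose it is supported on $\mathcal V\times\mathcal Y$. We have

$$\Gamma=\mathbb E[V\otimes(T_Y-h)]-\mathbb EV\otimes(\mathbb ET_Y-h),\qquad\|\mathbb EV\|_1\le\sqrt mB.$$

Hence $K\|\Gamma\|_1\le\max_{M,b}\mathbb E\langle b+M^\top V,T_Y-h\rangle$, where $M$ and $b$ range over the stated boxes.

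So for each distribution on $\mathcal V\times\mathcal Y$, some triple $(a,M,b)$ satisfies (1) on average. The triples form a compact convex set, and (1) is affine in the triple. The minimax theorem gives one triple that works for all $(v,y)$. □

**Proof of Lemma 5.** Let $\kappa=|\mathcal Z|$, and let $\mathcal G$ have spacing $1/\lceil16\kappa^2/\theta^2\rceil$. Start from $p=0$. In each round, estimate all entries of the expectations in the statement, with tolerance $\theta/(8\kappa|\mathcal G|)$. If all $d+1$ estimated sums are at most $7\theta/8$, stop. The conclusion then holds.

Otherwise, choose an offending $j$, and let $s_h\in\{\pm1\}^{\mathcal Z}$ be the signs of the estimates for $h$. Then

$$\mathbb E\big[X_j\langle s_{p(X)},e_{\tilde Y}-p(X)\rangle\big]\ge\theta/2.$$

Replace $p(x)$ by $p(x)+\frac{\theta}{2\kappa}x_js_{p(x)}$. The potential $\mathbb E\|e_{\tilde Y}-p(X)\|^2$ falls by at least $\theta^2/(4\kappa)$. Next clip to $[0,1]^{\mathcal Z}$, which cannot raise it. Then round to $\mathcal G$, which raises it by at most $\theta^2/(8\kappa)$.

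The potential starts at 1, so there are at most $8\kappa/\theta^2$ updates. To evaluate $p(x)$, replay them. □

**Proof of Theorem 6.** There are polynomially many linear programs, each with a bounded number of variables and polynomially many constraints. This gives the time bound. By Lemma 4, each has value at most $\alpha(\beta)$.

Let $W$ attain $R^*_{\ell,D}(B)$. Apply (1) with $h=p(X)$, $y=Y$ and the net point nearest to $WX$. Replacing that point by $WX$ changes the right side by at most $\theta(\beta L+K\sqrt m|\mathcal Z|)$.

Now take expectations. Since $\mathbb E[T_Y\mid X]=\mathbb E[e_{\tilde Y}\mid X]$, Lemma 5 gives

$$\mathbb E\big\langle b_{p(X)}+M_{p(X)}^\top WX,\ T_Y-p(X)\big\rangle\le K\theta\big(\sqrt mB+\|W\|_1\big)\le K\theta\sqrt mB(1+\sqrt d).$$

For the stated $\theta$, the two errors sum to at most $\varepsilon$. □

**Proof of Lemma 7.** Define

$$w(x)=-x^2\prod_{x'\in\mathcal N_k\setminus\{x\}}\big(1-x^2/x'^2\big)^{-1}.$$

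For any function $F$, the sum $\sum_xw(x)F(x^2)$ equals $(-1)^{k+3}\prod_xx^2$ times the divided difference of $F$ at the $k+3$ nodes $x^2$. It therefore vanishes for polynomials $F$ of degree at most $k+1$. This proves the first claim.

The divided difference of $F(z)=1/(z+u^2)$ is $(-1)^{k+2}/\prod_x(x^2+u^2)$. We also have $\sum_xw(x)=0$ and $x=\frac2\pi\int_0^\infty\big(1-\frac{u^2}{x^2+u^2}\big)du$. Together these give

$$\sum_xw(x)x=\frac2\pi\int_0^\infty u^2\prod_x\big(1+u^2/x^2\big)^{-1}du\ \ge\ \frac2\pi\int_0^1u^2e^{-2u^2}du,$$

since $\sum_xx^{-2}<2$. This proves the second claim.

For $x=4j$, direct multiplication gives

$$\prod_{i\le k,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|^{-1}=\frac{2\,(k!)^2}{(k-j)!\,(k+j)!}=2\prod_{i=1}^j\Big(1-\frac{2i-1}{k+i}\Big)\le2e^{-j^2/(2k)}.$$

The nodes $1,2,3$ contribute a further factor $O(x^{-6})$, so the third claim holds for these $x$. For $x\le3$, the weight is bounded uniformly in $k$, because $\prod_{i\ge1}(1-9/(16i^2))>0$. □

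**Proof of Lemma 8.** Write $\gamma_j=P_U(g=j)$. We have the standard identity $\mathbb E_U|g|=n\gamma_0$. Also, for $|j|\le n/2$,

$$\frac{\gamma_j}{\gamma_0}=\prod_{l=1}^{|j|}\Big(1+\frac{2l-1}{n-l+1}\Big)^{-1}\ge e^{-2j^2/n}.\tag{2}$$

Fix $i$. Put $k=9^i$ and $s=3^{r-i}$, so that $n=144ks^2$, and take $w$ from Lemma 7. Set $w_i(j)=w(x)$ if $\big||j|-sx\big|<s/2$ for some $x\in\mathcal N_k$, and set $w_i(j)=0$ otherwise. The windows around the points $\pm sx$ are disjoint, and each contains $s$ integers.

For $\deg Q\le k$, the first claim of Lemma 7 gives

$$\sum_jw_i(j)Q(j)=\sum_{|o|<s/2}\ \sum_xw(x)\big(Q(o+sx)+Q(o-sx)\big)=0.$$

Furthermore,

$$\sum_jw_i(j)|j|=2s^2\sum_xw(x)x,\qquad\sum_j|w_i(j)|\,|j|=2s^2\sum_x|w(x)|x.$$

By Lemma 7, both sums are $\Theta(s^2)$, with absolute constants.

On the support of $w_i$ we have $s/2<|j|\le n/2$ and $x\ge2|j|/(3s)$. The third claim of Lemma 7 and (2) thus give, for an absolute constant $C'$,

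$$|w_i(j)|\le C'(s/|j|)^4e^{-2j^2/n}\le C'(s/|j|)^4\,\gamma_j/\gamma_0.$$

Define $\omega_i(j)=c'w_i(j)\gamma_0/\gamma_j$. The sum of $(s/|j|)^4$ over powers of three $s<2|j|$ is bounded. So $\sum_i|\omega_i|\le1$ for a small absolute constant $c'>0$. Orthogonality follows by symmetrization. Finally,

$$\mathbb E_\nu\,\omega_i=\frac{c'}n\sum_jw_i(j)|j|=\Theta(s^2/n)=\Theta(9^{-i}),$$

and the same computation applies to $|\omega_i|$. □

**Proof of Theorem 9.** Let $r=\lfloor\log_9\sqrt q\rfloor$ and $n=144\cdot9^r$. Take $q$ disjoint blocks of $2n$ bits, with half-sums $g_1,\dots,g_q$, and let $G=\prod_bg_b$. For large $q$ we have $2n\le q$ and $\mathbb E_U|g_b|\ge1$. The last sentence of the theorem follows.

*Types and signs.* Given the bits, assign a type to each block independently. Block $b$ gets type $i\in[r]$ with probability $|\omega_i(g_b)|$, and type 0 otherwise. A block of type $i\ge1$ also gets the sign $\epsilon_b=\mathrm{sign}\,\omega_i(g_b)$. Let $\mathbf P$ be the joint law of bits, types and signs when the bits are uniform. Let $\mathbf P'$ be the joint law when each block has law $\nu$. Then $d\mathbf P'/d\mathbf P=|G|/\mathbb E_U|G|$.

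Under $\mathbf P$, given the types, the blocks are independent. Their signs are uniform, because $\mathbb E_U\omega_i=0$. Let $\chi_b$ be a monomial of degree at most $9^i$ in a block of type $i$. Its conditional mean given the type and sign does not depend on the sign, because $\mathbb E_U[\chi_b\omega_i]=0$.

Now let $\chi$ be any monomial of degree at most $t$, and fix the types. Suppose its conditional mean given the signs depends on $l_i$ signs of type $i$. Then $\sum_i9^il_i\le t$. Therefore

$$l_i\le t/(r9^i)\quad\text{for at least one }i.\tag{3}$$

*Rare events.* Put $q_i=q9^{-i}\ge\sqrt q$. Call the types *good* if, for each $i\in[r]$, at most $2C_1q_i$ blocks have type $i$. Let $S_i$ be the event that the signs of type $i$ sum to at least $c_1q_i/2$.

Under $\mathbf P'$, the number of blocks of type $i$ has mean and variance at most $C_1q_i$. The sum of their signs has mean at least $c_1q_i$ and variance at most $C_1q_i$. Chebyshev's inequality gives

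$$\mathbf P'(\text{good types},\ S_1,\dots,S_r)\ge1-O\Big(\sum_i1/q_i\Big)\ge\tfrac12.\tag{4}$$

Fix good types and work under $\mathbf P$. By Hoeffding's inequality, $S_i$ has conditional probability at most $e^{-4c_3q_i}$, where $c_3=c_1^2/(64C_1)$. Let $Q$ be a polynomial of degree at most $c_3q_i/2$ in the signs of type $i$. Cauchy–Schwarz and hypercontractivity give

$$|\mathbb E[Q1_{S_i}]|\le3^{c_3q_i/2}e^{-2c_3q_i}\,\mathbb E|Q|\le\zeta\,\mathbb E|Q|,\qquad\zeta:=e^{-c_3\sqrt q}.$$

By the Hahn–Banach theorem, there is a function $\Delta_i$ of the signs of type $i$ such that $|\Delta_i|\le\zeta$ and $1_{S_i}-\Delta_i$ is orthogonal to all these $Q$.

*The distribution.* For good types define

$$F=1+\frac1{2\zeta}\prod_{i=1}^r(1_{S_i}-\Delta_i),$$

and for other types let $F=1$. For large $q$ we have $(1+\zeta)^r\le2$ and $(1-\zeta)^r\ge1/2$. If some $S_i$ fails, the product has absolute value at most $2\zeta$. If all $S_i$ hold, it is at least $1/2$. Thus $F\ge0$ everywhere, and $F\ge1/(4\zeta)$ on the event in (4).

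Choose $c_2<c_3$ small enough that $t\le c_3rq/2$ for large $q$. Take a monomial $\chi$ of degree at most $t$, and fix good types. The index $i$ from (3) has $l_i\le c_3q_i/2$. So the conditional mean of $\chi$ has degree at most $c_3q_i/2$ in the signs of type $i$. Averaging over those signs first shows that $\mathbb E_{\mathbf P}[(F-1)\chi]=0$.

This includes $\chi=1$. Hence $F\cdot\mathbf P$ is a probability measure, and its marginal $A$ on the bits is $t$-wise uniform. By (4),

$$\mathbb E_A|G|=\mathbb E_U|G|\cdot\mathbb E_{\mathbf P'}F\ge\frac{\mathbb E_U|G|}{8\zeta}\ge e^{c_2\sqrt q}\,\mathbb E_U|G|.\qquad\square$$

**Proof of Theorem 10.** Implied constants may depend on $m$, $\mathcal V$ and $\varepsilon$. Fix positive integers $I\ge12\sqrt m/\varepsilon$ and $J\ge I\max_{v\in\mathcal V}\|v\|$. Put $R=q^8$. For large $q$, we have $t^4\le q^5$ and $t^2\le R$.

*Step 1: one magnitude of $G$.* Take $G$ and $A$ from Theorem 9. The nonzero values of $|G|$ lie in $[1,q^q]$, which is covered by at most $q^2$ dyadic intervals. So for some $\theta\in[1,q^q]$, the probability $p=A(\theta\le|G|<2\theta)$ satisfies

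$$\mathbb E_A|G|\le2q^2\theta p,\qquad\mathbb E_U|G|\le2q^2\theta p\,e^{-c_2\sqrt q},\qquad p\ge\tfrac12q^{-q-2}.\tag{5}$$

Let $A'$ be $A$ conditioned on this event.

*Step 2: an exactly affine family.* Let $Q$ be univariate of degree at most $t$. Since $R\ge t^2$, Markov's inequality shows that $\max_{[-R,R]}|Q|$ is at most twice the maximum over the integers in $[-R,R]$. Two more applications, with Taylor's theorem, give

$$|Q(1)-Q(0)-Q'(0)|\le\frac{t^4}{R^2}\max_{i\in\{-R,\dots,R\}}|Q(i)|.$$

By Hahn–Banach, the functional $Q\mapsto Q(1)-Q(0)-Q'(0)$ is represented by a signed measure $\varrho$ on $\{-R,\dots,R\}$ with $\sum_i|\varrho(i)|\le t^4/R^2$. Its total mass is zero.

For $j\in\{-J,\dots,J\}^m$, let $\varrho_j$ be the image of $\varrho$ under $i\mapsto ij$. Let $\bar\varrho=\sum_j|\varrho_j|$, which has mass $\kappa=O(t^4/R^2)$. Writing $\mathbf 1_j$ for the point mass at $j$, define

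$$\pi_j=\frac{\mathbf 1_j-\varrho_j+\bar\varrho}{1+\kappa}.$$

This is a probability measure on the integer points of $[-JR,JR]^m$, and $\mathbb E_{x\sim\pi_j}\|x-j\|=O(\kappa R)=O(q^{-3})$.

If $Q$ is an $m$-variate polynomial of degree at most $t$, restriction to the line through $j$ gives $(\mathbf 1_j-\varrho_j)(Q)=Q(0)+\langle j,\nabla Q(0)\rangle$. So $\pi_j(Q)$ is affine in $j$.

For real $u\in[-J,J]^m$, define $\pi_u$ by rounding each coordinate to a neighbouring integer without bias, and then sampling from the resulting $\pi_j$. Then $\pi_u(Q)$ is affine in $u$, and $\mathbb E_{\pi_u}\|x-u\|\le2\sqrt m$ for large $q$.

Realize $x$ as the vector of half-sums of $m$ new blocks, each of $2(JR)^2$ bits. Identify a law of $x$ with the law on these bits that is uniform given $x$. By symmetrization, affinity in $u$ also holds for polynomials of degree at most $t$ in the bits.

By (2) and the bound $\binom{2n}{n}4^{-n}\ge1/(2\sqrt n)$, each integer point of $[-JR,JR]^m$ has $U$-probability at least $\lambda:=(2e^2JR)^{-m}$. Hence $\lambda\pi_0\le U$. Also $\mathbb E_U\|x\|=O(R)$.

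*Step 3: one copy.* Let $P_0=Gx/(I\theta)$. For $v\in\mathcal V\cup\{0\}$, define $\gamma_v$ by drawing the bits of $G$ from $A'$, and then the new bits from $\pi_u$ with $u=I\theta v/G$. Since $\theta\le|G|<2\theta$, we have $u\in[-J,J]^m$ and

$$\mathbb E_{\gamma_v}\|P_0-v\|\le\frac2I\cdot2\sqrt m\le\frac\varepsilon3.\tag{6}$$

If $\mathbb EV=0$, then $u=I\theta V/G$ has mean zero for each fixed value of $G$. So

$$\mathbb E\gamma_V\equiv_t\gamma_0=A'\otimes\pi_0.\tag{7}$$

Consider the probability measure

$$\Omega=\lambda\,A\otimes\pi_0+U\otimes(U-\lambda\pi_0).$$

It is $t$-wise uniform, because $A\equiv_tU$. It also dominates $\lambda p\,\gamma_0$. By (5),

$$\mathbb E_\Omega\|P_0\|\le\frac{\lambda\,\mathbb E_A|G|\cdot O(q^{-3})+\mathbb E_U|G|\cdot O(R)}{I\theta}=\lambda p\cdot O\Big(\frac1q+\frac{q^2R}{\lambda}e^{-c_2\sqrt q}\Big)=o(\lambda p).\tag{8}$$

The last step holds because $R/\lambda$ is polynomial in $q$.

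*Step 4: many copies.* Write $\Omega=\lambda p\,\gamma_0+(1-\lambda p)\Omega'$, where $\Omega'$ is a probability measure. Choose a constant $\Lambda\ge1$ with $e^{-\Lambda}\max_{\mathcal V}\|v\|\le\varepsilon/3$. Take $M=\lceil\Lambda/(\lambda p)\rceil$ disjoint copies of all the variables, and let $P$ be the sum of the $M$ copies of $P_0$.

To sample from $\mu_v$, flag each copy independently with probability $\lambda p$. Then draw the copies independently. The first flagged copy, if there is one, comes from $\gamma_v$. The other flagged copies come from $\gamma_0$, and the unflagged copies come from $\Omega'$.

With $\gamma_0$ in place of $\gamma_v$, this procedure produces $\Omega^{\otimes M}$, which is $t$-wise uniform. Conditioning on the flags and applying (7) proves the second claim.

For the first claim, separate the first flagged copy from the others. The probability that no copy is flagged is at most $e^{-\Lambda}$. The other copies can be coupled to agree with a sample from $\Omega^{\otimes M}$. So (6) and (8) give, for large $q$,

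$$\mathbb E_{\mu_v}\|P-v\|\le\frac\varepsilon3+e^{-\Lambda}\|v\|+M\,\mathbb E_\Omega\|P_0\|\le\varepsilon.$$

Finally, $M$ and the number of monomials of $P_0$ are each at most $q^q\,\mathrm{poly}(q)$. Since $I\theta\ge1$, all coefficients have norm at most 1. This proves the third claim. □

**Proof of Lemma 11.** Write $b_S=\prod_{j\in S}b_j$ and expand $\phi(u,b)=\sum_S\phi_S(u)b_S$. For $z\in[q]^S$, let $\bar\phi_S(z)=\mathbb E[\phi_S(u)\mid u|_S=z]$. Since $\mathbb E\xi_S=0$ for $1\le|S|\le t$,

$$\Delta(\sigma)=\sum_{|S|>t}\mathbb E[\xi_S]\,q^{-|S|}\sum_{z\in[q]^S}\bar\phi_S(z)\prod_{j\in S}\sigma_{j,z_j}.$$

Distinct pairs $(S,z)$ give distinct monomials in $\sigma$. Parseval's identity and Jensen's inequality give

$$\mathbb E_\sigma\Delta(\sigma)^2\le\sum_{|S|>t}q^{-|S|}\,\mathbb E_u\phi_S(u)^2\le q^{-(t+1)}.\qquad\square$$

**Proof of Theorem 2.** (a) Let $\beta\ge0$ be a supergradient of $\Psi$ at $\delta$. For any blind configuration and any $\delta'>\mathbb E\,\ell(V,Y)$,

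$$H(Y)\le\Psi(\delta')\le\Psi(\delta)+\beta(\delta'-\delta).$$

Letting $\delta'$ decrease to $\mathbb E\,\ell(V,Y)$ gives $\alpha(\beta)+\beta\delta\le\Psi(\delta)$. Now apply Theorem 6.

(b) By continuity of $\Psi$, there are $\delta'\in(\delta_0,\delta)$, blind configurations $(V_i,Y_i)$ and weights $w_i$ such that

$$\sum_iw_i\,\mathbb E\,\ell(V_i,Y_i)\le\delta',\qquad\sum_iw_iH(Y_i)\ge\Psi(\delta)-\varepsilon/2.$$

Put $\bar v_i=\mathbb EV_i$, and let $q$ be the largest integer with $q^{5q}\le d$. Apply Theorem 10, with accuracy $(\delta-\delta')/L$, to the set of all values of the variables $V_i-\bar v_i$. Write $P(\xi)=\sum_{S\in\mathcal S}\hat P(S)\xi_S$, where $\mathcal S$ consists of the monomials of $P$ and the empty set.

*The distributions.* For a secret $\sigma$, define $D_\sigma$ as follows. Draw $i\sim w$, then $(V,Y)$ from configuration $i$, then $\xi\sim\mu_{V-\bar v_i}$. Encode $\xi$ as $(u,b)$. The feature vector has a coordinate for each triple $(i',S,z)$ with $S\in\mathcal S$ and $z\in[q]^S$:

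$$X_{i',S,z}=|\mathcal S|^{-1/2}\,1_{\{i=i',\ u|_S=z\}}\,b_S.$$

Thus $X$ is a unit vector, and the map from $(i,u,b)$ to $X$ does not depend on $\sigma$. There are $O(q^{4q+1})\le d$ coordinates, and we pad with zeros.

Let the corresponding column of $W$ be

$$|\mathcal S|^{1/2}\big(\hat P(S)+1_{\{S=\emptyset\}}\bar v_{i'}\big)\prod_{j\in S}\sigma_{j,z_j}.$$

Then $\|W\|_F^2=O(q^{7q+1})\le d^2$, and $WX=\bar v_i+P(\xi)$. By the first claim of Theorem 10,

$$\mathbb E\,\ell(WX,Y)\le\delta'+L\,\mathbb E\|P(\xi)-(V-\bar v_i)\|\le\delta.$$

So $R^*_{\ell,D_\sigma}(d)\le\delta$ for every $\sigma$.

*The queries.* Define a reference distribution by keeping the law of $(i,Y,\tilde Y)$ and drawing $(u,b)$ uniformly and independently. It does not depend on $\sigma$.

Given $i$ and $\tilde Y$, blindness says that $V-\bar v_i$ has mean zero. Also, $\xi$ is independent of $\tilde Y$ given $(i,V)$. By Theorem 10, $\xi$ is therefore $t$-wise uniform given $(i,\tilde Y)$. Apply Lemma 11 conditionally, and then Jensen's inequality. For any fixed query, the difference between its value under $D_\sigma$ and its reference value has second moment at most $q^{-t}$ over $\sigma$.

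Let the oracle return the reference value whenever that is a valid answer, and the true value otherwise. Suppose the algorithm makes at most $q^{t/4}$ queries, of tolerance at least $q^{-t/4}$. Fix its random coins and run it on the reference values. This determines a list of queries and an output $f$, all independent of $\sigma$. By Chebyshev's inequality and a union bound, the real run differs from this one for at most a fraction

$$q^{t/4}\cdot q^{t/2}\cdot q^{-t}=q^{-t/4}$$

of the secrets.

*The risk.* Under the reference distribution, $X$ and $Y$ are independent given $i$. So the reference risk of $f$ is at least $\sum_iw_iH(Y_i)$. Apply Lemma 11 with $t=0$, conditionally on $(i,Y)$, to the function $\mathrm{cost}(f(X),Y)$. It shows that $R_{D_\sigma}(f)$ is within $\varepsilon/2$ of the reference risk for all but a fraction $4/(q\varepsilon^2)$ of the secrets.

For large $d$, the two exceptional fractions sum to at most $\varepsilon$. Averaging over the coins, some $\sigma$ gives risk at least $\Psi(\delta)-\varepsilon$ with probability at least $1-\varepsilon$.

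Finally, $q\log q=(1/5-o(1))\log d$ and $\log q=(1-o(1))\log\log d$. Hence $q^{t/4}\ge d^{c_0\log\log d}$ for $c_0=c_2/21$ and large $d$. □

**Proof of Theorem 12.** Class $y$ is correctable exactly when $e_y$ lies in the column space of $T$. Equivalently, $\lambda_y=0$ for every $\lambda$ with $\sum_j\lambda_jT_j=0$. Every such $\lambda$ has coordinate sum zero, since $T$ is stochastic. So dependent rows imply $s\ge2$.

*Upper bound.* Take a blind configuration. For each coordinate $j$, the vector with entries $\lambda_y=\mathbb E[(V_j-\mathbb EV_j)1_{\{Y=y\}}]$ is a dependence among the rows. Hence $\mathbb E[V\mid Y=y]=\mathbb EV$ for every correctable class of positive probability. By Jensen's inequality,

$$\mathbb E\,\ell(V,Y)\ge\sum_{y\text{ correctable}}P(Y=y)\,\ell(\mathbb EV,y).$$

We have $\ell(\mathbb EV,y)\ge1$ for all classes but at most one. So some set of at most $s^*$ classes has probability at least $1-\mathbb E\,\ell(V,Y)$. It follows that $H(Y)\le1-(1-\mathbb E\,\ell(V,Y))/s^*$. Averaging over a mixture gives the upper bound.

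*Lower bound.* There is nothing to prove if $s=0$. Otherwise choose a generic dependence $\lambda$, which is nonzero on every class that is not correctable. Let $\mathcal Y'$ consist of those classes and, if there is one, a single correctable class. Then $|\mathcal Y'|=s^*$.

There are distributions $\pi$ on $\mathcal Y'$, arbitrarily close to uniform, for which the numbers $\theta_y=\lambda_y/\pi_y$ are distinct. Let $Y\sim\pi$. For $\gamma>0$, define

$$V_j=\gamma\big(\theta_Y\theta_j-\theta_j^2/2\big)\quad(j\in\mathcal Y'),\qquad V_j=-\gamma\quad(j\notin\mathcal Y').$$

The vector $V$ is affine in $\theta_Y$. Also $\mathbb E\theta_Y=0$ and $\mathbb E[\theta_YT_Y]=\sum_y\lambda_yT_y=0$. So the configuration is blind.

For $j\in\mathcal Y'$ we have $V_Y-V_j=\gamma(\theta_Y-\theta_j)^2/2$. For other $j$ we have $V_Y-V_j\ge\gamma$. The margin thus tends to infinity with $\gamma$, and the surrogate risk is eventually at most $\delta$. Meanwhile $H(Y)=1-\max_y\pi_y$ is arbitrarily close to $1-1/s^*$. □

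**Proof of Theorem 13.** By Lemma 3, it suffices to find configurations of zero loss with $\Gamma\to0$ and $H\to1-1/(k-1)$.

Start with $(y,j)$ uniform on $[k-1]\times[k]$ and $V=e_y$. The hinge loss is zero, and $H=1-1/(k-1)$. Let $\bar e$ and $\bar e'$ be the uniform probability vectors on $[k]$ and $[k-1]$. The mean row is $h=(1-\eta)\bar e'+\eta\bar e$. The rows $\Gamma_i$ of the covariance lie in $E=\{z\in\mathbb R^k:\sum_lz_l=0\}$.

Let $\mathcal K_i\subseteq E$ be the convex cone generated by the vectors $T_{(y,j)}-h$ with $y\ne i$. Averaging over $y\in[k-1]$ shows that $\mathcal K_k$ contains $\eta(e_j-\bar e)$ for every $j$. So $\mathcal K_k=E$.

Put $z^*=(1-\eta)(e_k-\bar e')$. For $i\ne k$, the cone $\mathcal K_i$ contains $T_{(k,j)}-h=z^*+\eta(e_j-\bar e)$ for every $j$. Thus $z^*$ lies in the interior, relative to $E$, of every $\mathcal K_i$. For a large enough $\gamma$, we then have $\Gamma_i+\gamma z^*\in\mathcal K_i$ for all $i$.

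Now mix in finitely many atoms, each of probability $\zeta$. Each has a label $(y,j)$ and a score $e_y+u/\zeta$. Here $u$ is either a multiple of the all-ones vector, or a nonpositive multiple of some $e_i$ with $i\ne y$. These atoms have zero hinge loss.

As $\zeta\to0$, the mean score stays bounded and the mean row tends to $h$. So in the limit each atom adds $u\otimes(T_{(y,j)}-h)$ to the covariance. Since $\mathcal K_k=E$, atoms of the first kind can add $\gamma z^*$ to every row. Atoms of the second kind can subtract any element of $\mathcal K_i$ from row $i$, and we subtract $\Gamma_i+\gamma z^*$. The covariance then tends to zero, while the label distribution tends to the original one. □

**Proof of Proposition 14.** Let $\mathcal F$ be the class of classifiers $x\mapsto\arg\max_j(Wx)_j$, with a fixed rule for ties. Since $\ell$ bounds the 0-1 loss, some member of $\mathcal F$ has clean error at most $\delta$. The class has Natarajan dimension at most $dk$. So any fixed bounded loss of $(f(X),\tilde Y)$ converges uniformly over $\mathcal F$ with polynomially many examples [Shalev-Shwartz and Ben-David, 2014, Chapter 29].

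For class-conditional noise, minimize the empirical mean of $\|T_{f(X)}-e_{\tilde Y}\|^2$. Up to a term independent of $f$, its expectation is $\mathbb E\|T_{f(X)}-T_Y\|^2$. This lies between $\Delta^2R_D(f)$ and $2R_D(f)$, where $\Delta=\min_{y\ne y'}\|T_y-T_{y'}\|$. So $C=2/\Delta^2$ works.

For instance-dependent noise, minimize the empirical noisy error. The quantity $P(f(X)\ne\tilde Y)-P(Y\ne\tilde Y)$ lies between $(1-2\eta)R_D(f)$ and $R_D(f)$. So $C=1/(1-2\eta)$ works. □
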